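\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bB}{\boldsymbol B}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\br}{\boldsymbol r}
\newcommand{\So}{\mathcal S_0}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On the identifiability of interaction functions\\ in particle systems out of equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coercivity condition of Li, Lu, Maggioni, Tang and Zhang makes the interaction function of a stochastic particle system identifiable. For nonlinear systems it has been proved at equilibrium and for long observation times. We prove it at every time, for every number of particles and on the whole $L^2$ space, for a class of initial laws that contains the point source and the release from an arbitrary trap. The result covers all Bernstein interaction functions on the line, the potentials $r^{2\beta}$ in $\R^d$ with $0\le(1-\beta)(d+2\beta)\le1$, and all Bernstein functions with a large enough linear part. The proof finds a cone of positive-definite laws that the dynamics preserves, and the bound on $\beta$ is sharp for this invariance. In contrast, for every nonlinear Bernstein function, coercivity fails for some smooth i.i.d.\ initial positions.
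\end{abstract}

\tableofcontents

\section{Introduction}

Many models of collective motion consist of particles that act on each other through a function of their distance. This function can be estimated from trajectories by least squares \cite{BFHM,LZTM,LMT}. Each particle reveals only a sum of pairwise forces, so one must first know that the data determine the function. Li, Lu, Maggioni, Tang and Zhang \cite{LLMTZ} showed that a coercivity condition on the joint law of three particles is sufficient. They verified it for linear Gaussian systems and for stationary nonlinear systems of three particles, and they raised the problem of removing these last two restrictions. In this paper we remove both for a class of nonlinear systems, with no assumption on the length of the observation.

We study $N\ge3$ particles in $\R^d$ governed by
\begin{equation}\label{sys}
d\bX_i^t=\frac1N\sum_{j\ne i}F_\phi(\bX_j^t-\bX_i^t)\,dt+d\bB_i^t,\qquad F_\phi(x)=\phi(|x|)\frac{x}{|x|},\quad F_\phi(0)=0.
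\end{equation}
The $\bB_i$ are independent Brownian motions, and the law $\mu_0$ of $\bX^0$ is exchangeable. The drift is $-\nabla J$, where
\[
J(\bx)=J_\phi(\bx)=\frac1N\sum_{i<j}\Phi(|x_i-x_j|),\qquad \Phi(r)=\int_0^r\phi .
\]
Let $\br_{ij}^t=\bX_i^t-\bX_j^t$, let $\rho_t$ be the law of $|\br_{12}^t|$, and let $\bar\rho_T=\frac1T\int_0^T\rho_t\,dt$.

\begin{definition}[Coercivity condition \cite{LLMTZ}]
Put
\[
I_t(h)=\E\Big[h(|\br_{12}^t|)\,h(|\br_{13}^t|)\,\frac{\br_{12}^t\cdot\br_{13}^t}{|\br_{12}^t||\br_{13}^t|}\Big].
\]
The coercivity condition holds on $L^2(\rho_t)$ at time $t$ if $I_t(h)>0$ for all nonzero $h\in L^2(\rho_t)$. It holds on $L^2(\bar\rho_T)$ if $\int_0^TI_t(h)\,dt>0$ for all nonzero $h\in L^2(\bar\rho_T)$.
\end{definition}

Equivalently, each finite-dimensional subspace has a positive coercivity constant. By \cite[Proposition 2.1]{LLMTZ}, coercivity on $L^2(\bar\rho_T)$ implies that $\phi$ is identifiable there: it is the only maximizer of the expected log-likelihood ratio.

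The main theorem of \cite{LLMTZ} gives coercivity for nonlinear systems when $N=3$, the relative positions are stationary, and $\Phi=ar^{2\beta}+\Phi_0$ with $\beta\in[\frac12,1]$ and $\Phi_0(|u-v|)$ negative definite. The closest later work is that of Li and Lu \cite{LiLu}. For potentials built on $(a+r^\theta)^\gamma$, they treat all $N$ in the stationary case. They reach non-stationary systems by perturbation, for large $T$ and under a restriction on the hypothesis space. Wang, Seroussi and Lu \cite{WSL} obtain nonnegativity of the same form in a static model, by assuming conditional independence. Lang and Lu \cite{LangLu} study the mean-field equation. These results do not give the sign of $I_t$ while a nonlinear system is still far from equilibrium.

Throughout, $\phi$ is a nonzero \emph{Bernstein function}. This means that, for $r>0$,
\begin{equation}\label{bern}
\phi(r)=\kappa r+\psi(r),\qquad \psi(r)=\int_{(0,\infty]}(1-e^{-sr})\,\sigma(ds),
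\end{equation}
where $\kappa\ge0$ and $\sigma$ is a positive measure with $\int(1\wedge s)\,\sigma(ds)<\infty$. We put $\Psi(r)=\int_0^r\psi$. Examples are $r^{2\beta-1}$ with $\beta\in[\frac12,1]$, $\log(1+r)$, $r/(1+r)$, $1-e^{-r}$, and their sums.

We write the relative positions as $\br=(u,v,y)$, with $u=x_1-x_2$, $v=x_1-x_3$ and $y=(x_1-x_j)_{j\ge4}$. Translation invariant functions of $\bx$, such as $J$, are regarded as functions of $\br$.

\begin{definition}[$\Phi$-positive laws]
An exchangeable law $\mu$ on $\R^{dN}$ is \emph{$\Phi$-positive} if $\int e^{J}f(u,y)f(v,y)\,d\mu\ge0$ for every bounded Borel function $f$ with bounded support.
\end{definition}

For \emph{any} probability measure $\nu$ on $\R^d$ and any $\gamma\ge1$, the law
\begin{equation}\label{gibbs}
\mu_0(d\bx)\propto e^{-\gamma J(\bx)}\,\nu(dx_1)\cdots\nu(dx_N)
\end{equation}
is $\Phi$-positive, and so are mixtures of such laws (Lemma \ref{ops}). If $\nu$ is a Dirac mass, all particles start from one point. If $\gamma=2$ and $\nu\propto e^{-2U_{\rm ext}}$, the system is in equilibrium in an arbitrary trap $U_{\rm ext}$, which is switched off at time zero. Stationary initial laws are also $\Phi$-positive.

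\begin{theorem}\label{main}
Let $\phi$ be as in \eqref{bern}, and assume one of the following:
\begin{itemize}
\item[(a)] $d=1$;
\item[(b)] $\Phi(r)=\frac\kappa2r^2+ar^{2\beta}$ with $\kappa\ge0$, $a>0$, $\beta\in[\frac12,1)$ and $(1-\beta)(d+2\beta)\le1$;
\item[(c)] $\kappa>0$ and $\Psi(\kappa^{-1/2})\le c_d$, where $c_d>0$ is a constant depending only on $d$.
\end{itemize}
Let $N\ge3$ and let $\mu_0$ be $\Phi$-positive. Then, for every $t\ge0$, the law of $\bX^t$ is $\Phi$-positive, and
\begin{equation}\label{vec}
\E\big[H(\br_{12}^t)\cdot H(\br_{13}^t)\big]>0
\end{equation}
for every Borel field $H:\R^d\to\R^d$ with $0<\E|H(\br_{12}^t)|^2<\infty$. In particular, the coercivity condition holds on $L^2(\rho_t)$ for every $t>0$ and on $L^2(\bar\rho_T)$ for every $T>0$.
\end{theorem}

The condition in (b) reads $\beta\ge\beta_d:=\frac14(2-d+\sqrt{d^2+4d-4})$. Thus $\beta_1=\frac12$, $\beta_2=1/\sqrt2$ and $\beta_3\approx0.781$. Case (c) contains the linear systems, and it applies to any given $\psi$ once $\kappa$ is large. None of the three conditions involves $N$ or $T$. Together with the identity in the proof of \cite[Proposition 2.1]{LLMTZ}, the theorem gives identifiability with an explicit constant:
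\[
\frac1{NT}\int_0^T\E|\nabla J_h(\bX^t)|^2dt\ \ge\ \frac{N-1}{N^2}\,\|h\|^2_{L^2(\bar\rho_T)} .
\]

Our second theorem shows that an assumption on $\mu_0$ is needed, and that $\beta_d$ is the exact threshold for the invariance of $\Phi$-positivity.

\begin{theorem}\label{limits}
\begin{itemize}
\item[(a)] Let $\Phi(r)=ar^{2\beta}$ with $a>0$ and $\frac12\le\beta<\beta_d$. For all large $N$ there is a $\Phi$-positive $\mu_0$ such that the law of $\bX^t$ is not $\Phi$-positive for any small $t>0$.
\item[(b)] Let $\phi$ be any nonlinear Bernstein function and let $d\ge1$. There are a Schwartz probability density $\nu$ and a bounded function $h$ such that, for every $N\ge3$, the system with $\mu_0=\nu^{\otimes N}$ has $I_t(h)<0$ for all small $t>0$. Hence coercivity on $L^2(\bar\rho_T)$ fails for all small $T$.
\end{itemize}
\end{theorem}

Theorem \ref{prop} reduces Theorem \ref{main} to one inequality for three particles. We verify this inequality in Propositions \ref{line}, \ref{power} and \ref{quad}, for cases (a), (b) and (c) respectively. Theorem \ref{limits} is proved in Sections \ref{sec:sharp} and \ref{sec:iid}.

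The proof does not use convergence to equilibrium. After multiplication by $e^J$, the law of the system evolves by a Schr\"odinger semigroup with potential $V=\frac12|\nabla J|^2-\frac12\Delta J$. We show that $V$ is a negative definite kernel in two of the particles when the others are frozen. The Feynman--Kac formula then propagates positive-definiteness.

Several ingredients come from earlier work. The use of negative definite potentials is from \cite{LLMTZ}, and freezing the other particles is from \cite{LiLu}. The positivity is a form of reflection positivity \cite{FILS}, where the reflection exchanges two particles. The ground state transform and its three-body term are classical, see \cite{BdC}. For $d=1$ and constant $\phi$ that term is constant, and one obtains the delta Bose gas \cite{LeD}. In general it contains a transport commutator of the kind estimated in \cite{RS,RSW}; our main task is to determine its sign. For power laws we use the Mellin transform, as in work on weighted positivity of the fractional Laplacian \cite{Eil}.

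Some questions remain open. For $\Phi=ar^{2\beta}$ with $\beta<\beta_d$, we do not know whether coercivity itself can fail from a law \eqref{gibbs}. Out of equilibrium we do not treat a general negative definite $\Phi_0$. We also give no lower bound on the coercivity constants that is uniform in $N$.

Section \ref{sec:pos} derives coercivity from $\Phi$-positivity, and Section \ref{sec:dyn} propagates $\Phi$-positivity in time. Sections \ref{sec:line} and \ref{sec:high} treat $d=1$ and $d\ge2$. Section \ref{sec:iid} concerns independent initial positions. The Appendix states the standard results that we use, and Table \ref{tab} collects the notation.

\begin{table}[h]
\centering\caption{Notation}\label{tab}
\begin{tabular}{ll}
\toprule
Notation & Description\\ \midrule
$\hat f(\xi)$ & $\int e^{-i\xi\cdot x}f(x)\,dx$\\
$\So$ & real Schwartz functions on $\R^d$ with zero integral\\
$K[f]$ & $\iint K(u,v)f(u)f(v)\,du\,dv$, for a kernel $K$\\
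$\varphi[f]$ & the same with $K(u,v)=\varphi(|u-v|)$, for a function $\varphi$ on $\R^+$\\
$w(\xi)=w(|\xi|)$ & the L\'evy density of $\Psi$, see \eqref{levy}\\
$W_\phi$, $D$ & the three-particle kernel and the form in \eqref{WD}\\
\bottomrule
\end{tabular}
\end{table}

\section{The coercivity condition and measures of positive type}\label{sec:pos}

In this section time is fixed. We record the Fourier properties of $\Phi$, and then show that every $\Phi$-positive law satisfies \eqref{vec}.

\subsection{Bernstein interaction functions}

The function $\phi$ is nonnegative, nondecreasing and concave. Hence $J$ is convex, and $F_\phi$ is bounded in the unit ball and Lipschitz outside it. Therefore
\begin{equation}\label{osc}
|\nabla J(\bx)-\nabla J(\bx')|\le C(1+|\bx-\bx'|).
\end{equation}
By Theorem \ref{girs}, the system \eqref{sys} has a weak solution, unique in law, and $\bX^t$ has a density for $t>0$.

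\begin{lemma}\label{four}
There is a nonnegative $w\in C^1(0,\infty)$, positive unless $\psi=0$, such that
\begin{equation}\label{levy}
\Psi(|x|)=\int_{\R^d}(1-\cos\xi\cdot x)\,w(\xi)\,d\xi,\qquad (d+1)\,w(\varrho)\le-\varrho w'(\varrho)\le(d+3)\,w(\varrho).
\end{equation}
In particular, $\Phi(|u-v|)$ is negative definite. For $f\in\So$,
\[
\Psi[f]=-\int|\hat f|^2w\,d\xi,\qquad (r\psi)[f]\le-\int|\hat f|^2w\,d\xi,\qquad \phi^2[f]\le0 .
\]
\end{lemma}

\begin{proof}
We have $e^{-s|x|}=\int\cos(\xi\cdot x)\,p_s(\xi)\,d\xi$, where $p_s(\xi)=A_d\,s(s^2+|\xi|^2)^{-(d+1)/2}$ is the Poisson kernel. This represents $(1-e^{-s|x|})/s$ in the form \eqref{levy}, and letting $s\downarrow0$ represents $|x|$. So the primitive $r-(1-e^{-sr})/s$ of $1-e^{-sr}$ has the density
\[
w_s(\varrho)=A_d\,\varrho^{-d-1}\chi(s^2/\varrho^2),\qquad \chi(t)=1-(1+t)^{-(d+1)/2},
\]
with $\chi(\infty)=1$. Since $\chi$ is increasing and concave with $\chi(0)=0$, we have $0\le t\chi'\le\chi$. Thus $w_s$ satisfies the inequalities in \eqref{levy}, and we take $w=\int w_s\,\sigma(ds)$.

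The formula for $\Psi[f]$ follows from \eqref{levy}. The function $\Psi(\lambda\,\cdot)$ has the density $\lambda^{-d}w(\cdot/\lambda)$. Differentiating at $\lambda=1$ gives
\[
(r\psi)[f]=\int|\hat f|^2\big(d\cdot w+|\xi|w'\big)\,d\xi\le-\int|\hat f|^2w\,d\xi .
\]

Finally, $\phi^2=\kappa^2r^2+2\kappa r\psi+\psi^2$, and $r^2[f]=-2|\int xf|^2\le0$. The function $\psi^2$ is a mixture of the functions $1-(e^{-ar}+e^{-br}-e^{-(a+b)r})$ and of their limits as $a$ or $b$ tends to infinity. Since $p_s/s$ decreases in $s$, we have $p_a+p_b-p_{a+b}\ge0$. Hence $\psi^2[f]\le0$.
\end{proof}

\subsection{Measures of positive type}

Let $\mathcal B$ be the space of bounded Borel functions $f(u,y)$ with bounded support. Let $m$ be a locally finite positive measure on $\R^{d(N-1)}$ that is symmetric in $u$ and $v$. We write
\[
\langle f_1,f_2\rangle_m=\int f_1(u,y)f_2(v,y)\,dm ,
\]
and say that $m$ is of \emph{positive type} if $\langle f,f\rangle_m\ge0$ for all $f\in\mathcal B$. If $m$ is finite, this extends to all bounded $f$. An exchangeable law is $\Phi$-positive exactly when $e^J$ times its law of $\br$ is of positive type. We shall use the factorization
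\begin{equation}\label{fact}
e^{-J}=k(u-v)\,a(u,y)\,a(v,y),\qquad k(x)=e^{-\Phi(|x|)/N},
\end{equation}
in which $a$ is positive and continuous.

\begin{lemma}\label{ops}
Let $m$ be of positive type.
\begin{itemize}
\item[(i)] If $K(u,v,y)$ is continuous, and positive-definite in $(u,v)$ for each $y$, then $\int f(u,y)f(v,y)K\,dm\ge0$ for $f\in\mathcal B$. So $Km$ is of positive type if also $K\ge0$.
\item[(ii)] If $m$ is finite and $Y_1,\dots,Y_N$ are i.i.d.\ in $\R^d$, then the convolution of $m$ with the law of $(Y_1-Y_j)_{j\ge2}$ is of positive type.
\item[(iii)] For $\gamma\ge1$, the law \eqref{gibbs} is $\Phi$-positive. So is an exchangeable law under which $\br$ has a density proportional to $e^{-\gamma J}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix a ball of $\R^d$ outside which every $f(\cdot,y)$ vanishes. On it, take Borel maps $\pi_n$ with finitely many values and $|\pi_nu-u|\le1/n$. The square root of a positive semi-definite matrix is a continuous function of the matrix. Hence $K(\pi_nu,\pi_nv,y)$ is a finite sum $\sum_l s_l(u,y)s_l(v,y)$ with locally bounded Borel $s_l$. The inequality holds for this kernel, and we let $n\to\infty$.

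(ii) Condition on $Y_j$ for $j\ne2,3$. Averaging over the i.i.d.\ pair $Y_2,Y_3$ produces $\langle\tilde f,\tilde f\rangle_m\ge0$, where $\tilde f$ is an average of translates of $f$.

(iii) The law of $\br$ under $\nu^{\otimes N}$ is of positive type, by (ii) with $m=\delta_0$. Lebesgue measure is of positive type too. Apply (i) to $K=e^{-(\gamma-1)J}$, which is positive-definite by \eqref{fact} and Theorem \ref{scho}.
\end{proof}

\subsection{Strict positivity}

\begin{proposition}\label{strict}
Let $\mu$ be the law of $\br$ under a $\Phi$-positive law. If $0<\int f(u)^2d\mu<\infty$, then $\int f(u)f(v)\,d\mu>0$.
\end{proposition}

\begin{proof}
By \eqref{levy}, $k$ is the characteristic function of a probability measure $\Lambda$. We first find a function $\lambda>0$ with $\Lambda\ge\lambda(\xi)\,d\xi$, and a family $\mathcal G$ of real Schwartz functions $\varphi$, such that
\begin{equation}\label{fam}
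\int|\hat\varphi|^2/\lambda\,d\xi<\infty,\qquad \sup_{u\in\R^d,\ |v|\le R}\frac{|\varphi(u)|}{k(u-v)}<\infty\quad\text{for all }R.
\end{equation}

If $\psi=0$, then $k=e^{-c|x|^2}$ and $\lambda\propto e^{-|\xi|^2/(4c)}$. We take all the functions $e^{-3c|u|^2/2}\cos(\xi\cdot u+\vartheta)$.

If $\psi\ne0$, then \eqref{levy} gives $w/N\ge w_0:=c(1+|\xi|)^{-d-3}$. So $k=k_1\exp(\hat w_0-\hat w_0(0))$, where $k_1$ is the characteristic function of a probability measure $\Lambda_1$. Keeping the linear term of the exponential gives
\[
\Lambda\ge e^{-\hat w_0(0)}\,w_0*\Lambda_1\ge c'w_0,
\]
because $w_0(\xi-\eta)\ge w_0(\xi)(1+|\eta|)^{-d-3}$. We take $\lambda=c'w_0$ and $\mathcal G=C_c^\infty(\R^d)$.

Let $\varphi\in\mathcal G$. Fourier inversion and the Cauchy--Schwarz inequality give
\[
\Big(\sum_jc_j\varphi(u_j)\Big)^2\le C_\varphi\int\Big|\sum_jc_je^{i\xi\cdot u_j}\Big|^2\Lambda(d\xi).
\]
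In other words, $C_\varphi k(u-v)-\varphi(u)\varphi(v)$ is positive-definite. By \eqref{fact}, the measure $m=\mu/k(u-v)$ is of positive type, and hence so is $\mu$. For $f,\zeta\in\mathcal B$, the Cauchy--Schwarz inequality and Lemma \ref{ops}(i) yield
\[
\langle\varphi f,\zeta\rangle_m^2\le\langle\varphi f,\varphi f\rangle_m\langle\zeta,\zeta\rangle_m\le C_\varphi\langle f,f\rangle_\mu\langle\zeta,\zeta\rangle_m .
\]
By \eqref{fam}, the first and last expressions are continuous in $f\in L^2(\mu)$. So the inequality between them holds for the function $f$ of the statement, and $\langle f,f\rangle_\mu\ge0$.

Suppose that $\langle f,f\rangle_\mu=0$. Let $\zeta_R$ be the indicator of the ball of radius $R$, and let $m_R$ be the $u$-marginal of $\zeta_R(v,y)\,m$. Then $\int\varphi f\,dm_R=0$ for all $\varphi\in\mathcal G$. Hence $fm_R=0$; when $\psi=0$, this is the uniqueness theorem for Fourier transforms. Letting $R\to\infty$ gives $f(u)=0$ $\mu$-almost everywhere, a contradiction.
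\end{proof}

\begin{remark}
If $\Phi_0(|u-v|)$ is continuous and negative definite, the stationary law for the potential $\Phi+\Phi_0$ is $\Phi$-positive, by Lemma \ref{ops}(i). So Proposition \ref{strict} also contains the stationary result \cite[Theorem 1.3(c)]{LLMTZ}.
\end{remark}

\section{Non-stationary systems and a three-particle inequality}\label{sec:dyn}

We now give a condition, free of $N$ and $t$, under which the dynamics preserves $\Phi$-positivity. Define
\begin{equation}\label{WD}
W_\phi(u,v)=F_\phi(u)\cdot F_\phi(v)+F_\phi(u-v)\cdot\big(F_\phi(u)-F_\phi(v)\big),\qquad D[f]=\int|\xi|^2w\,|\hat f|^2d\xi .
\end{equation}
The kernel $W_\phi$ is the sum, over the vertices of the triangle $\{0,u,v\}$, of the inner product of the two forces acting at that vertex.

\begin{theorem}\label{prop}
The conclusions of Theorem \ref{main} hold whenever
\begin{equation}\label{T}
W_\phi[f]\le D[f]\qquad\text{for all }f\in\So .
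\end{equation}
\end{theorem}

\subsection{The ground state transform}

Consider the distribution $V=\frac12|\nabla J|^2-\frac12\Delta J$. Expanding the square gives
\[
V=\frac1{N^2}\sum_{i<j}\phi(|x_i-x_j|)^2+\frac1{N^2}\sum_{i<j<l}W_\phi(x_j-x_i,x_l-x_i)-\frac1N\sum_{i<j}\big(\Delta\Phi(|\cdot|)\big)(x_i-x_j).
\]
Pair it with $f(x_2)f(x_3)$, where $f\in\So\cap C_c^\infty$. Every term that misses $x_2$ or $x_3$ vanishes. The remaining Laplacian gives $-\sum_{l=1}^d\Phi[\partial_lf]$, which equals $D[f]$ by Lemma \ref{four}, since $r^2[\partial_lf]=0$. As a function of the other particles, therefore,
\begin{equation}\label{Vf}
V[f]=\frac1{N^2}\phi^2[f]+\frac1{N^2}\sum_{l\ne2,3}W_\phi[f(\cdot+x_l)]-\frac1ND[f].
\end{equation}

Let $\eta_\varepsilon\in C_c^\infty(\R^d)$ be a standard mollifier. Put $J_\varepsilon=J*\eta_\varepsilon^{\otimes N}$ and $V_\varepsilon=V*\eta_\varepsilon^{\otimes N}$. Both are smooth, and invariant under translations and permutations of the particles. By convexity and \eqref{osc}, $\Delta J_\varepsilon$ is nonnegative and bounded. Hence $V_\varepsilon$ is bounded below.

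\begin{lemma}\label{Vneg}
If \eqref{T} holds, then $V_\varepsilon(u,v,y)$ is negative definite in $(u,v)$ for each $y$.
\end{lemma}

\begin{proof}
The form $D$ is translation invariant and $\phi^2[f]\le0$. So \eqref{Vf} is at most $(\frac{N-2}{N^2}-\frac1N)D[f]\le0$. Let $\sum_ic_i=0$ and $f=\sum_ic_i\eta_\varepsilon(z_i-\cdot)$. Then $\sum_{i,j}c_ic_jV_\varepsilon(x_1,z_i,z_j,x_4,\dots,x_N)$ is an average of $V[f]$ over the other particles, so it is nonpositive.
\end{proof}

The next lemma is the Feynman--Kac formula, in a form that allows for the singularity of $\Delta J$. We write $\E_{\bx}$ when the processes start from $\bx$.

\begin{lemma}\label{FK}
Let $\bZ^t=\bx+\bB^t$ and $M_t^\varepsilon=\exp(-\int_0^tV_\varepsilon(\bZ^s)\,ds)$. Then $\E_{\bx}(M_t^\varepsilon)^2$ is bounded uniformly in $\bx$, in $\varepsilon$ and in $t$ from a bounded interval. As $\varepsilon\to0$, $M_t^\varepsilon$ converges in $L^1$ to $M_t$, where $M$ is a continuous process with $M_0=1$. For bounded Borel $G$,
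\[
\E_{\bx}\big[(e^JG)(\bX^t)\big]=e^{J(\bx)}\,\E_{\bx}\big[M_t\,G(\bZ^t)\big].
\]
\end{lemma}

\begin{proof}
Let $\mathcal E_t$ be the density in Theorem \ref{girs} for the drift $-\nabla J$. The last formula holds with $M_t=e^{J(\bZ^t)-J(\bx)}\mathcal E_t$. By It\^o's formula,
\[
\log M_t^\varepsilon=J_\varepsilon(\bZ^t)-J_\varepsilon(\bx)-\int_0^t\nabla J_\varepsilon(\bZ^s)\cdot d\bB^s-\frac12\int_0^t\big(|\nabla J|^2*\eta_\varepsilon^{\otimes N}\big)(\bZ^s)\,ds .
\]
The field $\nabla J$ is locally bounded and is continuous off a null set. Hence $M_t^\varepsilon\to M_t$ in probability.

It remains to prove the $L^2$ bound. Since $J_\varepsilon$ satisfies \eqref{osc} with the same constant,
\[
\E_{\bx}\int_0^\delta\Delta J_\varepsilon(\bZ^s)\,ds=2\,\E\big[J_\varepsilon(\bx+\bB^\delta)-J_\varepsilon(\bx)-\nabla J_\varepsilon(\bx)\cdot\bB^\delta\big]\le C(\sqrt\delta+\delta).
\]
Choose $\delta$ so that the right side is at most $\frac12$. As $(M_t^\varepsilon)^2\le\exp\int_0^t\Delta J_\varepsilon(\bZ^s)\,ds$, Lemma \ref{khas} gives the bound.
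\end{proof}

\begin{proof}[Proof of Theorem \ref{prop}]
Let $\mu$ be the initial law of $\br$, and let $G=f(u,y)f(v,y)$ with $f\in\mathcal B$. With $\zeta_R$ the indicator of the ball of radius $R$, the measure $m=\zeta_R(u,y)\zeta_R(v,y)e^J\mu$ is finite and of positive type.

Apply two operations to $m$ alternately, $n$ times each: convolution with the relative displacement of free Brownian particles over time $t/n$, and multiplication by $e^{-tV_\varepsilon/n}$. The multiplier is bounded, and it is positive-definite by Lemma \ref{Vneg} and Theorem \ref{scho}. By Lemma \ref{ops}, the result is of positive type. That is,
\[
\int\E_{\br}\Big[\exp\Big(-\frac tn\sum_{j=1}^nV_\varepsilon(\bZ^{jt/n})\Big)G(\bZ^t)\Big]\,m(d\br)\ge0 .
\]
Let $n\to\infty$ by bounded convergence, and then $\varepsilon\to0$ by Lemma \ref{FK}. This gives
\[
\int\zeta_R(u,y)\zeta_R(v,y)\,\E_{\br}\big[(e^JG)(\bX^t)\big]\,\mu(d\br)\ge0 .
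\]
Since $e^JG$ is bounded, we may let $R\to\infty$. Thus the law of $\bX^t$, which is exchangeable, is $\Phi$-positive.

Proposition \ref{strict}, applied to the components of $H$, gives \eqref{vec}. For $t>0$ the choice $H=F_h$ gives coercivity on $L^2(\rho_t)$. If $0\ne h\in L^2(\bar\rho_T)$, then $\|h\|_{L^2(\rho_t)}$ is finite for almost every $t\le T$ and nonzero on a set of positive measure. Hence $\int_0^TI_t(h)\,dt>0$.
\end{proof}

\subsection{Reduction to the nonlinear part}

Substituting $F_\phi(x)=\kappa x+F_\psi(x)$ in \eqref{WD} gives
\[
W_\phi(u,v)=W_\psi(u,v)+\Theta(|u|)+\Theta(|v|)+\Theta(|u-v|),\qquad \Theta(r)=\kappa r\psi(r)+\tfrac12\kappa^2r^2 .
\]
So Lemma \ref{four} shows that, for $f\in\So$,
\begin{equation}\label{red}
W_\phi[f]\le W_\psi[f]-\kappa\int w\,|\hat f|^2d\xi .
\end{equation}
In particular, $W_\psi[f]\le0$ implies \eqref{T}. Put $U=\Psi(|\cdot|)*f$, so that $\nabla U=F_\psi*f$. Since $F_\psi$ is odd,
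\begin{equation}\label{WU}
W_\psi[f]=|\nabla U(0)|^2+2\int f\,F_\psi\cdot\nabla U\,dx .
\end{equation}

\section{The case of one-dimensional systems}\label{sec:line}

This section covers Theorem \ref{main}(a). The form $W_\psi[f]$ is quadratic in $\psi$, so it suffices to treat pairs of exponentials. For these it can be written with differential operators.

\begin{proposition}\label{line}
If $d=1$, then $W_\psi[f]\le0$ for all $f\in\So$.
\end{proposition}

\begin{proof}
Let $e_a(x)=e^{-a|x|}$ and $F_a=\operatorname{sgn}(x)(1-e_a)$, so that $F_a'=ae_a$. By \eqref{bern} and \eqref{WU}, $W_\psi[f]=\iint W_{a,b}\,\sigma(da)\sigma(db)$, where
\[
W_{a,b}=(F_a*f)(0)\,(F_b*f)(0)+\int f\,\big[F_a\,(F_b*f)+F_b\,(F_a*f)\big].
\]
We show that $W_{a,b}\le0$. Infinite values of $a$ and $b$ are reached by limits. By symmetry and scaling we may assume $0<a\le b=1$.

Since $e_a''=a^2e_a-2a\delta_0$, every real Schwartz function $q$ satisfies
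\begin{align}
\int e_a\,qq''&=\frac{a^2}2\int e_aq^2-\int e_aq'^2-a\,q(0)^2,\label{id1}\\
\int e_a(a^2q-q'')^2&=\int e_a\big(q''^2+2a^2q'^2\big)+2a^3q(0)^2 .\label{id2}
\end{align}
As $\int f=0$, there is a Schwartz function $z$ with $(a^2-\partial^2)(1-\partial^2)z'=f$. Put $P=a^2z-z''$ and $R=z-z''$. Using $\hat e_a=2a/(a^2+\xi^2)$, we find
\[
F_1*f=2P,\qquad F_a*f=2a^2R,\qquad f=P'-P'''=a^2R'-R'''.
\]
Now $fP=(\frac12P^2-PP''+\frac12P'^2)'$ and $fR=(\frac{a^2}2R^2-RR''+\frac12R'^2)'$. Integration by parts and \eqref{id1} give
\begin{align*}
-\int fF_aP&=a\Big[\frac{1-a^2}2\int e_aP^2+\frac32\int e_aP'^2+aP(0)^2\Big],\\
-\int fF_1R&=\frac{a^2-1}2\int e_1R^2+\frac32\int e_1R'^2+R(0)^2 .
\end{align*}
Therefore
\[
-\frac{W_{a,1}}{2a}=\frac{1-a^2}2\Big[\int e_aP^2-a\int e_1R^2\Big]+\frac32\int e_aP'^2+\frac{3a}2\int e_1R'^2+a\big(P(0)-R(0)\big)^2 .
\]

Apply \eqref{id2} to the two integrals in the bracket. Their point terms contribute $-a(1-a^2)^2z(0)^2$, which cancels the last term. Put $q=z'$ and $c=(1-a^2)(1-a)$. We use $e_a\ge e_1$ and drop the integral of $P'^2$. By \eqref{id2} we also have $\int e_1R'^2\ge2\int e_1q'^2+2q(0)^2$. The result is
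\[
-\frac{W_{a,1}}{2a}\ge\Big(\frac c2+3a\Big)\int e_1q'^2+3a\,q(0)^2-ac\int e_1q^2 .
\]

Expanding $\int e_1(q'-\frac13\operatorname{sgn}(x)q)^2\ge0$ and integrating by parts gives the Hardy inequality
\[
\int e_1q^2\le\frac92\int e_1q'^2+3q(0)^2 .
\]
Hence
\[
-\frac{W_{a,1}}{2a}\ge\frac{6a-c(9a-1)}2\int e_1q'^2+3a(1-c)\,q(0)^2 .
\]
Both coefficients are nonnegative. Indeed $0\le c\le1-a$, and for $a\ge\frac19$ we have $c(9a-1)\le(1-a)(9a-1)=4a-(3a-1)^2$.
\end{proof}

\section{Nonlinear systems in higher dimensions}\label{sec:high}

In this section $d\ge2$. We first bound the size of $W_\psi$, which gives Theorem \ref{main}(c). We then determine its sign for power laws, which gives Theorem \ref{main}(b) and Theorem \ref{limits}(a).

\subsection{Potentials with a quadratic part}

\begin{proposition}\label{quad}
There is a constant $C_d$, depending only on $d$, such that
\begin{equation}\label{schur}
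|W_\psi[f]|\le C_d\int|p|^2w(p)\,\Psi(1/|p|)\,|\hat f(p)|^2dp\qquad\text{for all }f\in\So .
\end{equation}
Consequently \eqref{T} holds if $\kappa>0$ and $\Psi(\kappa^{-1/2})\le c_d:=1/C_d$.
\end{proposition}

\begin{proof}
Constants in this proof depend only on $d$. Fix $\chi\in C_c^\infty(\R)$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Replace $w$ by $w_n=w\,\chi(n^{-1}\log|\xi|)$ in \eqref{levy}, and call the resulting potential and kernel $\Psi_n$ and $W_n$. Then $0\le\Psi_n\le\Psi\le\Psi(1)(1+r^2)$, and $\Psi_n\to\Psi$ pointwise. The integral in \eqref{WU} equals $-\int\Psi\operatorname{div}(f\nabla U)$, so $W_n[f]\to W_\psi[f]$ by dominated convergence. It therefore suffices to bound $W_n[f]$.

Let $g(\xi)=\xi w_n(\xi)$. Then $|g|\le|\xi|w$ and $|\nabla g|\le Cw$, and the force of $\Psi_n$ is $-i\int g(\xi)e^{i\xi\cdot x}d\xi$. Substitution in \eqref{WD} gives
\[
W_n[f]=\iint K(p,q)\,\overline{\hat f(p)}\,\hat f(q)\,dp\,dq,\qquad K(p,q)=g(p)\cdot g(q)+g(p-q)\cdot\big(g(p)-g(q)\big).
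\]
The kernel $K$ is symmetric, so $|W_n[f]|\le\int|\hat f(p)|^2\int|K(p,q)|\,dq\,dp$.

The vectors $p$, $-q$ and $q-p$ sum to zero. Label them $\xi_1,\xi_2,\xi_3$ in order of increasing length. Then $|\xi_2|\ge|\xi_3|/2$, and since $g$ is odd,
\[
-K=g(\xi_1)\cdot\big(g(\xi_3)-g(\xi_3+\xi_1)\big)+g(\xi_2)\cdot g(\xi_3).
\]
By \eqref{levy}, $w\le Cw(\xi_3)$ on $\{|\xi|\ge|\xi_3|/2\}$. Hence $|g(\xi_3)-g(\xi_3+\xi_1)|\le C|\xi_1|w(\xi_3)$. This follows from the mean value theorem if $|\xi_1|\le|\xi_3|/2$, and from the triangle inequality otherwise. Also $|g(\xi_2)\cdot g(\xi_3)|\le C|\xi_3|^2w(\xi_3)^2$, and $\varrho^2w(\varrho)$ is nonincreasing. Thus
\[
|K(p,q)|\le C|\xi_1|^2w(\xi_1)\,w(\xi_3).
\]

Where $\xi_1$ is $-q$ or $q-p$, we use $|\xi_1|\le|p|\le|\xi_3|$. Where $\xi_1=p$, we use $|p|\le|q|\le|\xi_3|$. Together these give
\[
\int|K(p,q)|\,dq\le Cw(p)\int\min(|\xi|^2,|p|^2)\,w(\xi)\,d\xi\le C|p|^2w(p)\,\Psi(1/|p|).
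\]
The last step holds because, for $d\ge2$, the average of $1-\cos\xi\cdot x$ over the directions of $\xi$ is at least $c\min(1,|\xi|^2|x|^2)$. This proves \eqref{schur}.

By \eqref{red} and \eqref{schur}, inequality \eqref{T} holds if $C_d\Psi(r)\le1+\kappa r^2$ for all $r$. Now $\Psi$ is nondecreasing, and $\Psi(r)/r^2$ is nonincreasing because $\psi$ is concave and nonnegative. So $\Psi(r)\le\Psi(\kappa^{-1/2})\max(1,\kappa r^2)$, and the last assertion follows.
\end{proof}

\subsection{Power potentials}

Let $\Psi(r)=ar^\theta$ with $\theta=2\beta\in[1,2)$, and put
\[
L=d+\theta,\qquad \alpha=2-\theta .
\]
Then $w$ is a positive multiple of $|\xi|^{-L}$. The condition in Theorem \ref{main}(b) is $\alpha L\le2$.

\begin{proposition}\label{power}
If $\alpha L\le2$, then $W_\psi[f]\le0$ for all $f\in\So$.
\end{proposition}

The proof has three steps. We remove the point term in \eqref{WU}, diagonalize what remains, and estimate the phase of the multiplier.

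Let $\mathcal D$ be the set of $f\in\So$ with $\hat f\in C_c^\infty(\R^d\setminus\{0\})$. For such $f$, the function $U$ is Schwartz and $\hat f=-c|\xi|^L\hat U$ with $c>0$. Let $\mathcal D_0\subset\mathcal D$ be the subspace on which $U(0)=0$ and $\nabla U(0)=0$.

\begin{lemma}\label{dense}
If $W_\psi[f]\le0$ on $\mathcal D_0$, then $W_\psi[f]\le0$ on $\So$.
\end{lemma}

\begin{proof}
By \eqref{schur}, the form is continuous for the norm $\|f\|^2=\int|\hat f|^2|\xi|^{2-d-2\theta}d\xi$, which is finite on $\So$. The set $\mathcal D$ is dense in the corresponding real Hilbert space. Let $f_0$ be an element of this space orthogonal to $\mathcal D_0$. On $\mathcal D$, the inner product with $f_0$ is then a linear combination of the $d+1$ functionals that define $\mathcal D_0$. Hence $\hat f_0=(b_0+ib\cdot\xi)|\xi|^{\theta-2}$ for some $b_0\in\R$ and $b\in\R^d$. But $\|f_0\|^2=\int(b_0^2+(b\cdot\xi)^2)|\xi|^{-d-2}d\xi$ is infinite unless $f_0=0$. So $\mathcal D_0$ is dense.
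\end{proof}

Let $Y$ run through a real orthonormal basis of spherical harmonics, and let $\ell$ be the degree of $Y$. The Mellin transform $\mathcal M_Y$ and the factor $\gamma_\ell$ are defined in Theorem \ref{hom}.

\begin{lemma}\label{diag}
There is $c>0$ such that, for $f\in\mathcal D_0$ and with $z=1+i\tau$,
\[
W_\psi[f]=-c\sum_Y\int_\R\re\big(\bar z\lambda_\ell(z)\big)\,|\mathcal M_YU(z)|^2d\tau,\qquad
\lambda_\ell(z)=\frac{\Gamma(\frac{\ell+d+z}2)\,\Gamma(\frac{\ell+L-z}2)}{\Gamma(\frac{\ell-z}2)\,\Gamma(\frac{\ell+z-\theta}2)} .
\]
\end{lemma}

\begin{proof}
Apply \eqref{hecke} to $U$ and to $f$. In both cases the left side is an entire function of $z$. The function $\mathcal M_Yf$ is analytic for $\re z<0$. The function $\mathcal M_YU$ is analytic for $\re z<2$, because $U=O(|x|^2)$. So the two identities extend meromorphically to these half-planes. For $z=1+i\tau$ with $\tau\ne0$, the relation $\hat f=-c|\xi|^L\hat U$ then gives
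\[
\mathcal M_Yf(z-L)=-c\,\frac{\gamma_\ell(z)}{\gamma_\ell(z-L)}\,\mathcal M_YU(z)=-c\,2^L\lambda_\ell(z)\,\mathcal M_YU(z).
\]

By \eqref{WU}, $W_\psi[f]=2a\theta\int A_1A_2\,|x|^{-d}dx$, where $A_1=|x|^{L-1}f$ and $A_2=|x|^{-1}x\cdot\nabla U$. Both functions lie in $L^1\cap L^2(|x|^{-d}dx)$. Moreover $\mathcal M_YA_1(i\tau)=\mathcal M_Yf(z-L)$, and integration by parts gives $\mathcal M_YA_2(i\tau)=z\,\mathcal M_YU(z)$. The lemma now follows from Plancherel's theorem in the variables $(\log|x|,x/|x|)$.
\end{proof}

For $\tau>0$ put
\[
P(x)=\frac\tau{x^2+\tau^2},\qquad S(x)=\sum_{j\ge0}P(x+2j).
\]
By the series for $\Gamma'/\Gamma$, $S(x)$ is the derivative in $x$ of $\arg\Gamma(\frac{x+i\tau}2)$. We pair the two factors in the numerator of $\lambda_\ell$, and likewise the two in the denominator. This gives, modulo $2\pi$,
\begin{equation}\label{phase}
\arg\big(\bar z\lambda_\ell(z)\big)=-\arctan\tau-\Omega,\qquad \Omega=\int_{\ell-1}^{\ell-1+\alpha}\big[S(x)-S(x+L)\big]\,dx .
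\end{equation}

\begin{lemma}\label{tele}
Let $x>0$ and $0<\delta\le2$, and suppose that $Q(x):=(x+\frac\delta2-1)^2+\frac{\delta^2}4-1\ge0$. Then
\[
S(x)-S(x+\delta)\le\frac\delta2\,\frac\tau{\tau^2+Q(x)} .
\]
\end{lemma}

\begin{proof}
Put $b=\delta/2$, $m=x+b$ and $E=\tau^2+m^2+b^2$. Then $\tau^2+Q(x)=E-2m$ and $\tau^2+Q(x+2)=E+2m$. Since $b\le1$,
\[
P(x)-P(x+\delta)=\frac{4mb\tau}{E^2-4m^2b^2}\le\frac{4mb\tau}{E^2-4m^2}=\frac{b\tau}{\tau^2+Q(x)}-\frac{b\tau}{\tau^2+Q(x+2)} .
\]
Sum this inequality over $x,x+2,x+4,\dots$
\end{proof}

\begin{proof}[Proof of Proposition \ref{power}]
Replacing $\tau$ by $-\tau$ conjugates the multiplier. By Lemmas \ref{dense} and \ref{diag} and by \eqref{phase}, it suffices to show that
\[
0\le\Omega\le\frac\pi2-\arctan\tau=\int_0^1P\qquad\text{for all }\tau>0,\ \ell\ge0 .
\]
Since $d\ge2$, the hypothesis forces $\theta\ge\sqrt2$. Write $L=2n+\delta$ with an integer $n\ge1$ and $0<\delta<2$. For $x\ge\ell-1$,
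\[
S(x)-S(x+L)=P(x)+\sum_{j=1}^{n-1}P(x+2j)+\big[S(x+2n)-S(x+2n+\delta)\big].
\]
All terms are nonnegative, because $S$ decreases on $[0,\infty)$. So $\Omega\ge0$.

Suppose first that $(d,\ell)\ne(2,0)$. We claim that $Q(x+2n)\ge1$. If $d\ge3$, this holds because $n\ge2$ and so $x+2n\ge3$. If $d=2$ and $\ell\ge1$, it holds because $x+2n\ge2$ and $\delta=\theta$. By Lemma \ref{tele}, $S(x)-S(x+L)\le P(x)+(\frac L2-1)P(1)$. The hypothesis says that $\alpha(\frac L2-1)\le1-\alpha$. Hence
\[
\Omega\le\int_{\ell-1}^{\ell-1+\alpha}P+(1-\alpha)P(1)\le\int_0^\alpha P+\int_\alpha^1P .
\]

Now let $(d,\ell)=(2,0)$, so that $n=1$ and $\delta=\theta$. Write $x=s-1$ with $0\le s\le\alpha$. Then $Q(x+2)=s^2+\theta s+\frac{\theta^2}2-1\ge s^2$. Therefore
\[
\Omega\le\int_{1-\alpha}^1P+\frac\theta2\int_0^\alpha P\le\int_{1-\alpha}^1P+\int_0^{\alpha\theta/2}P\le\int_0^1P,
\]
because $\alpha\theta/2=\alpha(\frac L2-1)\le1-\alpha$.
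\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $d=1$, inequality \eqref{T} follows from \eqref{red} and Proposition \ref{line}. For $d\ge2$, it follows from \eqref{red} and Proposition \ref{power} in case (b), and from Proposition \ref{quad} in case (c). Theorem \ref{prop} completes the proof.
\end{proof}

\subsection{Sharpness of the exponent}\label{sec:sharp}

\begin{proof}[Proof of Theorem \ref{limits}(a)]
Here $d\ge2$ and $\alpha L>2$. We first show that \eqref{T} fails. Stirling's formula gives $S(x)=\frac\pi4-\frac{x-1}{2\tau}+O(\tau^{-2})$ for bounded $x$. Hence
\[
\arctan\tau+\Omega=\frac\pi2+\frac{\alpha L-2}{2\tau}+O(\tau^{-2}).
\]
So $\re(\bar z\lambda_2(z))<0$ at some $z=1+i\tau_0$. Take $Y$ of degree two and a real $0\ne\chi\in C_c^\infty(\R)$, and define $f\in\mathcal D_0$ by
\[
\hat U(\xi)=|\xi|^{-d-1}\chi(n^{-1}\log|\xi|)\cos(\tau_0\log|\xi|)\,Y(\xi/|\xi|).
\]
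By \eqref{hecke}, $\gamma_2(z)\mathcal M_YU(z)=\frac n2[\hat\chi(n(\tau_0-\tau))+\hat\chi(-n(\tau_0+\tau))]$. This concentrates at $\pm\tau_0$ as $n\to\infty$. The function $\re(\bar z\lambda_2)/|\gamma_2|^2$ is continuous and polynomially bounded in $\tau$. So Lemma \ref{diag} gives $W_\phi[f]>0$ for large $n$.

Replacing $f$ by $R^{-d}f(\cdot/R)$ multiplies $W_\phi[f]$ by $R^{2\theta-2}$ and $D[f]$ by $R^{\theta-2}$. Taking $R$ large and approximating in the Schwartz topology, we obtain an even $f\in\So\cap C_c^\infty$ with $W_\phi[f]>D[f]$.

For large $N$, the expression \eqref{Vf} is then positive when all $x_l$, $l\ne2,3$, are near $0$. Let $G=f(u)f(v)\zeta(y)^2$, where $\zeta\ne0$ is smooth and supported near $0$. Since $d\ge2$, $V$ is locally integrable, and we have $\int VG\,d\br>0$.

Start the system with $\br$ of density $c\,e^{-J}$; this is $\Phi$-positive by Lemma \ref{ops}. The relative positions of $\bZ$ form a Brownian motion, whose generator $\mathcal A$ has constant coefficients. It is reversible for Lebesgue measure. So, with $q_s^\varepsilon(\br)=\E_{\br}M_s^\varepsilon$, It\^o's formula and $\int G=0$ give
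\[
\int\E_{\br}\big[M_t^\varepsilon G(\bZ^t)\big]\,d\br=\int_0^t\!\!\int(\mathcal AG-V_\varepsilon G)\,q_s^\varepsilon\,d\br\,ds .
\]
We let $\varepsilon\to0$, using Lemma \ref{FK}. On the left, the integrand is dominated by the integrable function $C(\E_{\br}G(\bZ^t)^2)^{1/2}$. On the right, $V_\varepsilon\to V$ in $L^1_{\rm loc}$, and $q_s^\varepsilon\to q_s:=\E_{\br}M_s$ boundedly. Moreover $q_s\to1$ boundedly as $s\to0$, and $\int\mathcal AG=0$. Therefore
\[
\E\big[(e^JG)(\bX^t)\big]=-ct\int VG\,d\br+o(t),
\]
which is negative for small $t>0$.
\end{proof}

\section{Systems with independent initial positions}\label{sec:iid}

For i.i.d.\ initial positions, $I_0$ is nonnegative but may have a null vector. We construct one along which the form immediately decreases.

\begin{proof}[Proof of Theorem \ref{limits}(b)]
Let $H(x)=\int_{S^{d-1}}\omega\sin(\omega\cdot x)\,d\omega$, with counting measure if $d=1$. Then $H=F_h$ for a bounded $h$, and all derivatives of $H$ are bounded.

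Choose a smooth radial $\chi\ge0$, supported in the unit ball, with $\chi(0)=1$ and $\hat\chi\ge0$; a convolution square will do. For $b\in\R^d$ with $1<|b|<2$ and for small $\delta>0$, define $\nu$ by
\[
\hat\nu(\xi)=\chi\Big(\frac\xi\delta\Big)+\frac12\chi\Big(\frac{\xi-b}\delta\Big)+\frac12\chi\Big(\frac{\xi+b}\delta\Big).
\]
Then $\nu(x)\propto(1+\cos b\cdot x)\hat\chi(\delta x)$ is an even Schwartz probability density. Since $\hat\nu$ vanishes near the unit sphere, the convolutions of $\nu$ with $H$ and with its derivatives are zero.

We have $I_t(h)=\E G(\bX^t)$, where $G=H(x_2-x_1)\cdot H(x_3-x_1)$. Hence $I_0(h)=0$. Let $\mathcal L$ be the generator of \eqref{sys}. The function $\mathcal LG$ has linear growth and is continuous almost everywhere. So It\^o's formula gives $I_t(h)=t\,\E\mathcal LG(\bX^0)+o(t)$.

A term of $\mathcal LG$ has zero mean if $x_2$ or $x_3$ occurs in it only through $H$ or a derivative of $H$. This removes the Laplacian, the linear part of the drift, and every force except the one between particles $2$ and $3$. Put $g(\eta)=\eta w(\eta)$. By \eqref{levy}, $F_\psi(x)=i\int g(\eta)e^{-i\eta\cdot x}d\eta$ when tested against functions with spectrum away from the origin. Thus
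\begin{align*}
\E\mathcal LG(\bX^0)&=-\frac2N\,\E\Big[\big(\nabla H(\br_{21}^0)\,F_\psi(\br_{23}^0)\big)\cdot H(\br_{31}^0)\Big]\\
&=\frac2N\int_{S^{d-1}}\int_{S^{d-1}}\int_{\R^d}(\omega\cdot\omega')\,\big(\omega\cdot g(\eta)\big)\,\hat\nu(\omega-\eta)\,\hat\nu(\omega'-\eta)\,\hat\nu(\omega-\omega')\,d\eta\,d\omega\,d\omega' .
\end{align*}
Here $|\eta|\ge|b|-1-\delta$ on the support of the integrand.

Fix $b$ and let $\delta\to0$. The pairs with $|\omega-\omega'\pm b|\le\delta$ have measure $O(\delta^d)$. Indeed, for $d\ge2$ two unit spheres with centres at distance $|b|$ meet transversally, and for $d=1$ there are no such pairs. These pairs contribute $O(\delta^{2d})$.

For the other pairs in the support, $|\omega-\omega'|\le\delta$, and $\eta$ is within $\delta$ of $\omega$ or of $\omega\pm b$. After rescaling by $\delta$, the triple integral equals
\[
\delta^{2d-1}\Big(c_\chi\Big[\,|S^{d-1}|\,w(1)+\frac12\int_{S^{d-1}}\omega\cdot g(\omega-b)\,d\omega\Big]+o(1)\Big),
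\]
where $c_\chi=\int_{\R^{d-1}\times\{0\}}\chi\,(\chi*\chi)>0$.

By \eqref{levy}, $\operatorname{div}g\le-w$, and $w(\varrho)\ge w(1)\varrho^{-d-1}$ for $\varrho\le1$. Also $w(1)>0$, since $\phi$ is nonlinear. The divergence theorem gives
\[
\int_{S^{d-1}}\omega\cdot g(\omega-b)\,d\omega\le-\int_{|\xi|<1}w(\xi-b)\,d\xi\longrightarrow-\infty\qquad\text{as }|b|\downarrow1 .
\]
Choose $b$ so that the square bracket is negative, and then choose $\delta$ small. Neither choice depends on $N$. Then $\E\mathcal LG(\bX^0)<0$, so $I_t(h)<0$ for all small $t>0$.
\end{proof}

\appendix
\section{Appendix}

\subsection{Positive-definite kernels}

A real symmetric kernel $K$ is \emph{positive-definite} if $\sum_{i,j}c_ic_jK(x_i,x_j)\ge0$ for all finite families of points $x_i$ and real numbers $c_i$. It is \emph{negative definite} if this sum is nonpositive whenever $\sum_ic_i=0$.

\begin{theorem}[{Schoenberg, \cite[Theorem 3.2.2]{BCR}}]\label{scho}
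A symmetric kernel $K$ is negative definite if and only if $e^{-tK}$ is positive-definite for every $t>0$.
\end{theorem}

\subsection{Brownian functionals}

Let $\bZ^t=\bx+\bB^t$, where $\bB$ is a standard Brownian motion.

\begin{theorem}[{\cite[Propositions 5.3.6 and 5.3.10]{KS}}]\label{girs}
Let $b$ be a Borel vector field of at most linear growth. The equation $d\bX=b(\bX)\,dt+d\bB$, $\bX^0=\bx$, has a weak solution, unique in law. On $[0,t]$, its law is that of $\bZ$ weighted by
\[
\mathcal E_t=\exp\Big(\int_0^tb(\bZ^s)\cdot d\bB^s-\frac12\int_0^t|b(\bZ^s)|^2ds\Big).
\]
\end{theorem}

The following is Khasminskii's lemma \cite[Lemma B.1.2]{Sim}, iterated by the Markov property.

\begin{lemma}\label{khas}
If $q\ge0$ and $\sup_{\bx}\E_{\bx}\int_0^\delta q(\bZ^s)\,ds\le\frac12$, then $\sup_{\bx}\E_{\bx}\exp\int_0^tq(\bZ^s)\,ds\le2^{\lceil t/\delta\rceil}$.
\end{lemma}

\subsection{Fourier transforms of homogeneous functions}

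\begin{theorem}[{\cite[Chapter IV, Theorem 4.1]{SW}}]\label{hom}
Let $Y$ be a spherical harmonic of degree $\ell$, and put
\[
\mathcal M_YA(z)=\int_{\R^d}A(x)\,|x|^{-z-d}\,Y(x/|x|)\,dx,\qquad \gamma_\ell(z)=(-i)^\ell2^{z+d}\pi^{d/2}\,\frac{\Gamma(\frac{\ell+d+z}2)}{\Gamma(\frac{\ell-z}2)} .
\]
For every Schwartz function $A$ and $-d<\re z<0$,
\begin{equation}\label{hecke}
\int_{\R^d}\hat A(\xi)\,|\xi|^z\,Y(\xi/|\xi|)\,d\xi=\gamma_\ell(z)\,\mathcal M_YA(z).
\end{equation}
\end{theorem}

\end{document}
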